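# A Sharp Disturbance Margin for Dual-Loop Policy Optimization in Risk-Sensitive Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large an update error the dual-loop policy iteration for discrete-time risk-sensitive linear quadratic Gaussian control can tolerate. The answer involves two dimensionless numbers: the slack $\sigma$ of the underlying Riccati inequality and the level $\lambda$ of the current gain. From every admissible gain, the iteration is input-to-state stable under normalized errors of size up to $\sigma/(20\max\{\lambda,2\})$. Errors of size $\delta$ leave a relative cost error of at most $9\delta^2/\sigma$, and the transient decays doubly exponentially after $O(\sigma^{-1}\ln\lambda)$ steps. The margin and the error bound are dimension-free and, in the worst case, optimal up to absolute constants. The analysis extends to simultaneous errors in both loops. We also show that a margin depending only on the initial game cost, as previously asserted, does not exist in general.

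**Index Terms.** Policy optimization, risk-sensitive LQG, input-to-state stability.

## I. Introduction

A policy optimization (PO) algorithm driven by data never performs its updates exactly. One can regard the algorithm as a dynamical system, treat the errors as inputs, and ask whether it is input-to-state stable (ISS) [2]. For the linear quadratic regulator (LQR), this viewpoint was developed for policy iteration in [3], [4] and for gradient methods in [5], [6]. Explicit constants and lower bounds near the optimal LQR gain were recently obtained in [7].

Risk-sensitive linear quadratic Gaussian (LQG) control [8] is equivalent to a zero-sum dynamic game [9], and it is harder in two respects. Its cost need not diverge at the boundary of the admissible set [10], and its Riccati operator is neither convex nor concave. In the absence of errors, Newton-type updates preserve admissibility and converge [10], and quadratic rates are established in [10], [11]. More recent work treats the continuous-time landscape [13] and an error-free single-loop method [14]. Robustness of continuous-time policy iterations is studied in [12], [17].

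The closest work is that of Cui, Başar and Jiang [1], whose algorithm we analyze. Let $\mathcal G_h$ be the set of admissible gains whose game cost is within $h$ of the optimum. Theorems 1 and 4 of [1] assert that, on $\mathcal G_h$, the outer loop contracts at a rate $\alpha(h)<1$ and is ISS under errors below a threshold $d(h)>0$. Both constants come from a compactness argument, so their size is unknown. Disturbances in the two loops are treated separately there.

### A. Our Contributions in this Paper

1. We give an explicit, dimension-free disturbance margin that is valid from every admissible gain (Theorem 1). The tolerated error grows geometrically to a value independent of the initial gain. The ISS estimate has a doubly exponential transient and allows inexact evaluation.
2. We prove robustness of the complete algorithm, with errors in both loops and a fixed number of inner steps (Theorem 2).
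3. We show that the margin and the ISS gain of Theorem 1 cannot be improved beyond absolute constants. We also show that $\mathcal G_h$ need not be compact, and that $\alpha(h)$ and $d(h)$ may then fail to exist (Theorem 3). When $\mathcal G_h$ is compact, the ISS estimate of [1] follows from ours with explicit constants (Corollary 1).

The proofs use the concavity of the Riccati map in the inverse of the cost matrix. This property is classical: it underlies parallel addition [16], linear matrix inequality synthesis [15], and the convex lifting in [13]. Our step is to certify the perturbed gain by moving the current inverse cost matrix a short distance toward a strictly feasible one. The move gains feasibility to first order and loses it only to second order.

### B. Organization of the Paper

Section II sets up the problem and the algorithm. Section III states the robustness results, and Section IV shows that they are sharp. Section V concludes. The proofs are collected in four appendices.

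### C. Notations

$\mathbb S^n$ denotes the real symmetric $n\times n$ matrices, ordered by $\preceq$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A square matrix is called stable when all its eigenvalues lie in the open unit disk. Results of [1] and [10] are numbered as in their arXiv versions.

## II. Preliminaries

### A. Linear Exponential Quadratic Gaussian Control

The plant is
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad y_t=Cx_t+Eu_t,\qquad x_t\in\mathbb R^n. \tag{1}$$
For $u_t=-Kx_t$, put $A_K=A-BK$ and $\mathcal T(K)=(C-EK)(zI-A_K)^{-1}D$. Let $\gamma_\infty$ be the infimum of $\|\mathcal T(K)\|_{\mathcal H_\infty}$ over stabilizing $K$. We keep the assumptions of [1].

**Assumption 1.** $(A,B)$ is stabilizable, $Q=C^TC\succ0$, $R=E^TE\succ0$, $C^TE=0$, and $\gamma>\gamma_\infty$.

The admissible set is $\mathcal W=\{K: A_K\text{ stable},\ \|\mathcal T(K)\|_{\mathcal H_\infty}<\gamma\}$. Let $Q_K=Q+K^TRK$ and $\mathcal D=\{P\in\mathbb S^n:D^TPD\prec\gamma^2I\}$. For $P\in\mathcal D$, define
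$$\begin{aligned}\mathcal U(P)&=P+PD(\gamma^2I-D^TPD)^{-1}D^TP,\\ \mathcal R_K(P)&=Q_K+A_K^T\,\mathcal U(P)A_K,\\ \mathcal L_K(P)&=(\gamma^2I-D^TPD)^{-1}D^TPA_K.\end{aligned}$$
The disturbance policy $w_t=Lx_t$ gives the monotone affine map
$$\mathcal S_{K,L}(P)=Q_K-\gamma^2L^TL+(A_K+DL)^TP(A_K+DL).$$
Completing the square in $L$ shows that
$$\mathcal S_{K,L}(P)=\mathcal R_K(P)-(L-\mathcal L_K(P))^T(\gamma^2I-D^TPD)(L-\mathcal L_K(P)). \tag{2}$$
In particular, $\mathcal R_K$ is monotone on $\mathcal D$.

We use the following known facts. See [9, Theorem 3.8], [10, Lemma 2.7 and Section 4], and [1, Lemmas 2, 5 and 8].

**Lemma 1.** Under Assumption 1:

1. $K\in\mathcal W$ if and only if $\mathcal R_K(P)\prec P$ for some $P\in\mathcal D$ with $P\succ0$.
2. For $K\in\mathcal W$, there is a unique $P_K\in\mathcal D$ such that $P_K=\mathcal R_K(P_K)\succ0$ and $A_K+D\mathcal L_K(P_K)$ is stable. It is continuous in $K\in\mathcal W$.
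3. There is $K^*\in\mathcal W$ such that $P^*:=P_{K^*}\preceq P_K$ for all $K\in\mathcal W$. With $U^*=\mathcal U(P^*)$, it satisfies $K^*=(R+B^TU^*B)^{-1}B^TU^*A$.

Write $U_K=\mathcal U(P_K)$. The gain $K^*$ minimizes both the game cost $\operatorname{Tr}P_K$ and the risk-sensitive cost
$$\mathcal J_{LEQG}(K)=-\gamma^2\ln\det(I-\gamma^{-2}P_KDD^T).$$
The sublevel sets used in [1] are $\mathcal G_h=\{K\in\mathcal W:\operatorname{Tr}(P_K-P^*)\le h\}$.

### B. The Inexact Dual-Loop Algorithm

Given $K_i$, the inner loop of [1] starts from $L_{i,1}=0$ and runs
$$P_{i,j}=\mathcal S_{K_i,L_{i,j}}(P_{i,j}),\qquad L_{i,j+1}=\mathcal L_{K_i}(P_{i,j})+\Delta L_{i,j+1}. \tag{3}$$
It returns an approximation $\tilde P_i=P_{i,\bar j}$ of $P_i:=P_{K_i}$. The outer loop then sets
$$K_{i+1}=(R+B^T\tilde U_iB)^{-1}B^T\tilde U_iA+\Delta K_{i+1},\qquad \tilde U_i=\mathcal U(\tilde P_i). \tag{4}$$
Here $\Delta K_i$ and $\Delta L_{i,j}$ are arbitrary disturbances.

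In studying the outer loop, we allow any evaluation routine whose output satisfies
$$0\prec\tilde P_i\preceq P_i,\qquad \mathcal R_{K_i}(\tilde P_i)\preceq(1+\xi_i)\tilde P_i \tag{5}$$
for some relative residual $\xi_i\ge0$. Theorem 4 of [1] concerns exact evaluation, where $\tilde P_i=P_i$ and $\xi_i=0$.

**Problem 1.** Determine how large the disturbances may be if (4) is to remain in $\mathcal W$, and quantify their effect on $P_i-P^*$.

### C. Level and Slack

Put $N=\gamma^{-2}DD^T$, $G=BR^{-1}B^T$ and $W^*=(P^*)^{-1}$. A matrix $P\succ0$ lies in $\mathcal D$ exactly when $P^{-1}\succ N$, and then $\mathcal U(P)^{-1}=P^{-1}-N$. We work with
$$Z_K=U_K^{-1}=P_K^{-1}-N,\qquad Z^*=Z_{K^*}.$$
For $Z\succ0$, define
$$F(Z)=Q+A^T(Z+G)^{-1}A,\qquad \Phi(Z)=F(Z)^{-1}-N.$$
The optimal Riccati equation reads $F(Z^*)=P^*$, or $\Phi(Z^*)=Z^*$.

**Definition 1.** The *level* $\lambda(K)\ge1$ of $K\in\mathcal W$ is the least $\lambda$ with $U_K\preceq\lambda U^*$. A number $\sigma>0$ is a *slack* of the problem if, for some $Z^\circ\succ0$,
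$$\Phi(Z^\circ)\succeq Z^\circ+\sigma W^*. \tag{6}$$

Condition (6) says that the Riccati inequality remains feasible when $N$ is enlarged to $N+\sigma W^*$. Every slack is less than $1$ by Lemma 4. The following one is always available, as proved in Appendix A.

**Proposition 1.** Let $\kappa=\|Q^{-1/2}P^*Q^{-1/2}\|$. Then $\sigma=(1-\gamma_\infty^2/\gamma^2)/(18\kappa)$ is a slack.

The level controls the cost error. Indeed, $Z\succeq Z^*/\lambda$ with $\lambda\ge1$ implies $Z+N\succeq W^*/\lambda$, so
$$0\preceq P_K-P^*\preceq(\lambda(K)-1)P^*. \tag{7}$$
In the other direction, the eigenvalues of $I-P_K^{1/2}NP_K^{1/2}$ lie in $(0,1]$ and have product $e^{-\mathcal J_{LEQG}(K)/\gamma^2}$. Since $U^*\succeq P^*$, this gives
$$\lambda(K)\le e^{\mathcal J_{LEQG}(K)/\gamma^2}\|P_K\|\,\|W^*\|. \tag{8}$$

With $H^*=R+B^TU^*B$, gain errors are measured in the coordinate-invariant norm
$$\|\Delta\|_*=\|(H^*)^{1/2}\Delta(W^*)^{1/2}\|\le c_*\|\Delta\|_F,\qquad c_*=(\|H^*\|\,\|W^*\|)^{1/2}.$$

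## III. Robustness Analysis for the Dual-Loop Algorithm

Throughout, $\sigma$ is any slack and $\lambda_i=\lambda(K_i)$.

### A. Robustness Analysis for the Outer Loop

The main result is the following theorem, proved in Appendix B.

**Theorem 1.** Let $K_1\in\mathcal W$. Suppose that each step of (4) satisfies (5) and
$$\delta_i:=\max\Big\{\|\Delta K_{i+1}\|_*,\ \frac{16\xi_i}{\sigma}\Big\}\le\frac{\sigma}{20\max\{\lambda_i,2\}}. \tag{9}$$
Put $\delta=\sup_i\delta_i$. Then:

1. For all $i$, $K_i\in\mathcal W$ and $\lambda_i\le\max\{(1+\sigma/32)^{1-i}\lambda_1,\,2\}$. In particular, (9) holds at every step if $\delta\le\sigma/(20\max\{\lambda_1,2\})$.
2. For all $i$,
$$\lambda_i-1\le\max\Big\{(1+\sigma/32)^{1-i}(\lambda_1-1),\ \frac{9\delta^2}{\sigma}\Big\}. \tag{10}$$
3. With $i_0=1+\lceil33\sigma^{-1}\ln\lambda_1\rceil$, for all $k\ge0$,
$$\lambda_{i_0+k}-1\le\max\Big\{\sigma\,2^{-2^k},\ \frac{9\delta^2}{\sigma}\Big\}. \tag{11}$$

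By (7), the bounds (10) and (11) control the relative error of $P_i$. The right side of (9) equals $\sigma/40$ from step $i_0$ onward, whatever the initial gain. The distance from $K_1$ to the boundary of $\mathcal W$ does not appear. Restarting the estimate at late indices shows that $P_i\to P^*$ if, in addition, $\delta_i\to0$.

In the form used in [1], the theorem reads as follows.

**Corollary 1.** Let $\mathcal V\subset\mathcal W$ be a set on which $U_K$ is bounded, and let $\bar\lambda=\max\{2,\sup_{\mathcal V}\lambda\}$. Suppose that $K_1\in\mathcal V$, evaluation is exact, and
$$\|\Delta K\|_\infty:=\sup_i\|\Delta K_i\|_F\le\frac{\sigma}{20c_*\bar\lambda}.$$
Then all $K_i$ are admissible and, with $c_1=\bar\lambda\|P^*\|\|U^*\|\|W^*\|^2$,
$$\|P_i-P^*\|\le c_1(1+\sigma/32)^{1-i}\|P_1-P^*\|+\frac{9c_*^2\|P^*\|}{\sigma}\|\Delta K\|_\infty^2 .$$

The corollary applies to every compact $\mathcal G_h$. By (8), it also applies to every set on which both $\operatorname{Tr}P_K$ and $\mathcal J_{LEQG}$ are bounded, even if the set reaches the boundary of $\mathcal W$.

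### B. Robustness Analysis for Both Loops

For $\bar\lambda\ge2$ and $\mu\in(0,1)$, let $\mathcal C(\bar\lambda,\mu)$ be the set of gains $K$ for which some $\bar P\in\mathcal D$, $\bar P\succ0$, satisfies
$$\mathcal U(\bar P)\preceq\bar\lambda U^*,\qquad\mathcal R_K(\bar P)\preceq(1-\mu)\bar P. \tag{12}$$
By Lemma 1, this set lies in $\mathcal W$. It contains any given admissible gain once $\bar\lambda$ is large enough and $\mu$ is small enough.

**Theorem 2.** Let $K_1\in\mathcal C(\bar\lambda,\mu)$ with $\mu\le\sigma^2/(600\bar\lambda)$, and run (3)–(4) with $\bar j$ inner steps. Suppose that $\gamma\|\Delta L_{i,j}(W^*)^{1/2}\|\le\eta$ for all $i,j$, and put
$$\xi=2\bar\lambda\Big(\frac{e^{-\mu(\bar j-1)/2}}{\mu}+\frac{8\eta^2}{\mu^2}\Big),\qquad \delta=\max\Big\{\sup_i\|\Delta K_i\|_*,\ \frac{16\xi}{\sigma}\Big\}.$$
If $\delta\le\sigma/(20\bar\lambda)$, then every $A_{K_i}+DL_{i,j}$ is stable, every $K_i$ lies in $\mathcal C(\bar\lambda,\mu)$, and (10)–(11) hold with this $\delta$.

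The proof is in Appendix C. A single threshold for $\eta$ and a single $\bar j$ serve all outer steps. The ultimate cost error is
$$O\big(\|\Delta K\|_\infty^2+\eta^4+e^{-\mu\bar j}\big),$$
so inner-loop disturbances enter only at fourth order.

## IV. Sharpness of the Robustness Estimates

The next theorem is proved by explicit examples in Appendix D. Evaluation is exact in all of them.

**Theorem 3.**

1. For all $\sigma\in(0,1/250]$ and $\bar\lambda\ge5$, there are a three-state system with slack $\sigma$, a gain $K_1\in\mathcal W$ with $\lambda_1\le\bar\lambda$, and a disturbance with $\|\Delta K_2\|_*\le260\,\sigma/\bar\lambda$, such that $K_2\notin\mathcal W$.
2. For each $\sigma\in(0,1/24]$, there is a scalar system with slack $\sigma$ and the following properties.
   - (a) If $K_1=K^*$ and $\Delta K_2$ is small enough, then $\lambda_2-1\ge\|\Delta K_2\|_*^2/(7\sigma)$.
   - (b) Without disturbances, $\lambda_{i+1}\ge\lambda_i/(1+17\sqrt\sigma)$ whenever $\lambda_i$ is large enough.
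3. There is a two-state system in which $\operatorname{Tr}(P_K-P^*)$ takes every value in $[0,\infty)$ and, for every $h\ge1/2$, the following hold.
   - (a) For each $d>0$, some $K_1\in\mathcal G_h$ and some $\Delta K_2$ with $\|\Delta K_2\|_F<d$ give $K_2\notin\mathcal W$.
   - (b) Without disturbances, the supremum of $\operatorname{Tr}(P_2-P^*)/\operatorname{Tr}(P_1-P^*)$ over $K_1\in\mathcal G_h\setminus\{K^*\}$ equals $1$.

By statement 1 and Theorem 1, the worst-case margin lies between $\sigma/(20\bar\lambda)$ and $260\sigma/\bar\lambda$. Statement 2 shows that the ISS gain must be of order $\delta^2/\sigma$, and that the initial phase can require on the order of $\sigma^{-1/2}\ln\lambda_1$ steps.

**Remark 1.** Statement 3 shows that Theorems 1 and 4 of [1] do not hold for every $h$ with constants depending only on $h$. Their proofs rely on [1, Lemma 10], which states that $\mathcal G_h$ is compact. In our example, $P_K$ stays bounded while $U_K$ diverges as $K$ approaches the boundary of $\mathcal W$. This is why the level is defined through $U_K$.

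## V. Conclusion

We have determined, up to absolute constants, the worst-case disturbance margin and ISS gain of the outer loop of policy iteration for risk-sensitive LQG control. We have also extended the robustness guarantee to simultaneous errors in both loops. Two quantitative questions remain open. The worst-case length of the initial phase is located only between the orders $\sigma^{-1/2}\ln\lambda_1$ and $\sigma^{-1}\ln\lambda_1$. The inner-loop constants in Theorem 2 are explicit, but we do not claim that they are optimal.

## Appendix A: Useful Auxiliary Results

For $Z\succ0$, define
$$F_K(Z)=Q_K+A_K^TZ^{-1}A_K,\qquad\Phi_K(Z)=F_K(Z)^{-1}-N,$$
$$\mathcal K(Z)=(R+B^TZ^{-1}B)^{-1}B^TZ^{-1}A=R^{-1}B^T(Z+G)^{-1}A.$$
If $P=(Z+N)^{-1}$, then $F_K(Z)=\mathcal R_K(P)$. With each $Z$ we associate
$$\Lambda=(Z+G)^{-1}A,\qquad X=F(Z)^{-1},\qquad M=\Lambda X.$$
The first lemma is the classical concavity property.

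**Lemma 2.** The map $\Phi$ is monotone and concave. Moreover, $M^TZM\preceq X$ and
$$\Phi(Z_1)\preceq\Phi(Z)+M^T(Z_1-Z)M\qquad\text{for all }Z_1\succ0. \tag{A.1}$$

*Proof.* For $J\in\mathbb R^{n\times n}$, let
$$\Psi(J,Z)=(I-A^TJ)^TQ^{-1}(I-A^TJ)+J^T(Z+G)J.$$
Put $S=AQ^{-1}A^T+Z+G$. Then $S\Lambda=AQ^{-1}F(Z)$, so $SM=AQ^{-1}$. Completing the square and applying the matrix inversion lemma gives
$$\Psi(J,Z)=X+(J-M)^TS(J-M).$$
Thus $\Phi(Z)+N$ is the minimum over $J$ of maps that are affine and monotone in $Z$, and the minimum is attained at $J=M$. All claims follow. ∎

The next lemma complements (A.1) with a lower bound for a perturbed greedy gain.

**Lemma 3.** For every $K$, $F_K(Z)\succeq F(Z)$, with equality for $K=\mathcal K(Z)$. If $K=\mathcal K(Z)+\Delta$ and $Z_1=Z+Y\succ0$, then
$$\Phi_K(Z_1)\succeq\Phi(Z)+M^T(Y-2YZ_1^{-1}Y)M-2X\Delta^T(R+B^TZ_1^{-1}B)\Delta X. \tag{A.2}$$

*Proof.* We have $K=R^{-1}B^T\Lambda+\Delta$ and $A_K=Z_1\Lambda-(Y\Lambda+B\Delta)$. On substitution, the terms $\Lambda^TB\Delta$ and their transposes cancel, leaving
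$$F_K(Z_1)=F(Z)-\Lambda^TY\Lambda+\Delta^TR\Delta+(Y\Lambda+B\Delta)^TZ_1^{-1}(Y\Lambda+B\Delta). \tag{A.3}$$
Taking $Y=0$ proves the first claim.

The last term of (A.3) is at most $2\Lambda^TYZ_1^{-1}Y\Lambda+2\Delta^TB^TZ_1^{-1}B\Delta$. For $F_1=F_K(Z_1)$, expanding $(F_1^{-1}-X)F_1(F_1^{-1}-X)\succeq0$ gives
$$F_1^{-1}\succeq X+X(F(Z)-F_1)X.$$
Combining the two bounds yields (A.2). ∎

Fix $Z^\circ$ as in (6), and write $Z^\beta=(1-\beta)Z^*+\beta Z^\circ$ for $\beta\in[0,1]$.

**Lemma 4.** Let $Z\succ0$.

1. If $\Phi_K(Z)\succ Z$, then $K\in\mathcal W$ and $Z\preceq Z_K\preceq Z^*$.
2. We have $\sigma<1$ and
$$(1-\beta)Z^*\preceq Z^\beta\preceq Z^*,\qquad\Phi(Z^\beta)\succeq Z^\beta+\beta\sigma W^*. \tag{A.4}$$
3. If $\Phi(Z)\succeq Z-\nu W^*$ with $\nu\ge0$, then $Z\preceq(1+\nu/\sigma)Z^*$.

*Proof.* 1) The matrix $P=(Z+N)^{-1}$ lies in $\mathcal D$ and satisfies $\mathcal R_K(P)\prec P$, so $K\in\mathcal W$. For $L=\mathcal L_K(P_K)$, (2) gives $\mathcal S_{K,L}(P)\preceq P$ and $\mathcal S_{K,L}(P_K)=P_K$. Since $A_K+DL$ is stable, $P\succeq P_K\succeq P^*$.

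2) Statement 1 with $K=\mathcal K(Z)$ shows that $\Phi(Z)\succ Z$ implies $Z\preceq Z^*$. Hence $Z^\circ\preceq Z^*$, and (A.4) follows from concavity. Also, $\sigma W^*\prec\Phi(Z^\circ)\preceq Z^*\preceq W^*$.

3) Take $\nu'>\nu$ and $\beta=\nu'/(\sigma+\nu')$. By concavity, $Z'=(1-\beta)Z+\beta Z^\circ$ satisfies $\Phi(Z')\succ Z'$. Therefore $(1-\beta)Z\preceq Z'\preceq Z^*$. Let $\nu'\downarrow\nu$. ∎

**Proof of Proposition 1.** Put $g=1-\gamma_\infty^2/\gamma^2$ and $t_0=1-g/2\in[1/2,1)$. Let $P_0$ be the optimal cost matrix when $\gamma$ is replaced by $\sqrt{t_0}\,\gamma>\gamma_\infty$. Then $Z_0=P_0^{-1}-N/t_0\succ0$ and $F(Z_0)=P_0$. Set
$$W_m=\tfrac12(W^*+P_0^{-1}),\qquad Z_m=\tfrac12(Z^*+Z_0)=W_m-N/t,\qquad t=\frac{2t_0}{1+t_0}.$$
Concavity gives $F(Z_m)\preceq W_m^{-1}\preceq2P^*\preceq2\kappa Q$. Consequently,
$$F(tZ_m)\preceq Q+\frac{F(Z_m)-Q}{t}\preceq\frac1t\Big(1-\frac{1-t}{2\kappa}\Big)W_m^{-1}.$$
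Inverting and subtracting $N$, we obtain
$$\Phi(tZ_m)\succeq tZ_m+\frac{t(1-t)}{4\kappa}W^*.$$
Finally, $t(1-t)=2t_0(1-t_0)/(1+t_0)^2\ge2g/9$. ∎

## Appendix B: Proof of Theorem 1

We first study one step. Let $K\in\mathcal W$, and let $\tilde P$ satisfy (5) for $K$ with residual $\xi$. Put
$$Z=\tilde P^{-1}-N\succeq Z_K,\qquad K^+=\mathcal K(Z)+\Delta.$$
In Lemmas 5–7, $X$ and $M$ are associated with this $Z$, and $\delta$ is any number with
$$\max\{\|\Delta\|_*,\,16\xi/\sigma\}\le\delta\le\sigma/20.$$

**Lemma 5.** Let $\omega=1+\delta/15\le301/300$. Then
$$Z\preceq\omega Z^*,\qquad X\preceq\omega W^*,\qquad\Phi(Z)\succeq Z-\omega\xi W^*. \tag{B.1}$$
If $Z_1=Z+Y\succeq z_1Z^*$ with $z_1\in(0,1]$, then
$$\Phi_{K^+}(Z_1)\succeq\Phi(Z)+M^T(Y-2YZ_1^{-1}Y)M-\frac{2\omega^2\delta^2}{z_1}W^*. \tag{B.2}$$

*Proof.* From $F(Z)\preceq F_K(Z)\preceq(1+\xi)\tilde P$ we get $\tilde P^{-1}\preceq(1+\xi)X$, that is, $\Phi(Z)\succeq Z-\xi X$.

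Let $\omega_0$ be the least number in $[1,\infty)$ with $Z\preceq\omega_0Z^*$. Then $F(Z)\succeq F(\omega_0Z^*)\succeq P^*/\omega_0$, so $X\preceq\omega_0W^*$. Statement 3 of Lemma 4 gives $\omega_0\le1+\omega_0\xi/\sigma$. Hence $\omega_0\le(1-\delta/16)^{-1}\le\omega$, which proves (B.1).

For (B.2), insert into (A.2) the bounds
$$R+B^TZ_1^{-1}B\preceq H^*/z_1,\qquad\Delta^TH^*\Delta\preceq\delta^2P^*,\qquad XP^*X\preceq\omega X\preceq\omega^2W^*.\qquad∎$$

The following lemma provides progress away from the optimum.

**Lemma 6.** Suppose that $0<z\le1-\sigma/16$, $Z_K\succeq zZ^*$ and $\delta\le\sigma z/20$. Then there is $Z_1$ such that
$$Z_1\succeq\Big(1+\frac\sigma{32}\Big)zZ^*,\qquad\Phi_{K^+}(Z_1)\succeq Z_1+\frac{\sigma^2z}{500}W^*.$$
In particular, $K^+\in\mathcal W$ and $1/\lambda(K^+)\ge(1+\sigma/32)z$.

*Proof.* Set
$$r=1-z,\qquad\beta=\frac r2,\qquad V=Z^\beta-Z,\qquad s=\frac{\sigma z}{16r}\in(0,1),\qquad Z_1=Z+sV.$$
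By (A.4),
$$Z_1\succeq\big[(1-s)z+s(1-r/2)\big]Z^*=(z+sr/2)Z^*=(1+\sigma/32)zZ^*.$$

Since $\omega-1\le\sigma/300\le r/2$, we have $(1-r/2)/\omega\ge z$. Thus (A.4) and (B.1) give $zZ\preceq Z^\beta\preceq Z/z$. It follows that
$$Z_1\succeq(1-sr)Z\succeq\tfrac{15}{16}Z.$$
For $x\in[z,1/z]$, we have $x+1/x-2\le r^2/z$, that is, $(x-1)^2\le(r^2/z)x$. Applying this to the eigenvalues of $Z^{-1/2}Z^\beta Z^{-1/2}$ gives $VZ^{-1}V\preceq(r^2/z)(Z+V)$. Hence, for $Y=sV$,
$$2YZ_1^{-1}Y\preceq b\,(Z+V),\qquad b=\frac{32}{15}\,\frac{s^2r^2}{z}=\frac{\sigma^2z}{120}.$$

Put $\tau=s-b$. As $b/s=2\sigma r/15\le2/15$, we have $\tau\in(0,1)$ and $\tau\beta\sigma\ge13\sigma^2z/480$. Using (B.2) with $z_1=z$, and $M^TZM\preceq\omega W^*$, we find
$$\Phi_{K^+}(Z_1)\succeq\Phi(Z)+\tau M^TVM-\Big(\omega b+\frac{2\omega^2\delta^2}{z}\Big)W^*.$$
By (A.1), (A.4) and (B.1),
$$\Phi(Z)+\tau M^TVM\succeq(1-\tau)\Phi(Z)+\tau\Phi(Z^\beta)\succeq Z+\tau V+(\tau\beta\sigma-\omega\xi)W^*.$$
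Moreover, $Z+\tau V=Z_1-bV\succeq Z_1-bW^*$, because $V\preceq Z^*\preceq W^*$. Since $\xi\le\sigma^2z/320$, these bounds combine to give
$$\Phi_{K^+}(Z_1)-Z_1\succeq\Big(\frac{13}{480}-\frac{\omega}{320}-\frac{1+\omega}{120}-\frac{\omega^2}{200}\Big)\sigma^2z\,W^*.$$
For $\omega\le301/300$, the bracket exceeds $0.0022>1/500$. The last claim follows from Lemma 4. ∎

Near the optimum, a full step gives a quadratic estimate.

**Lemma 7.** Suppose that $r=1-1/\lambda(K)\le\sigma/16$ and $\delta\le\sigma/40$. Then $K^+\in\mathcal W$ and
$$1-\frac1{\lambda(K^+)}\le\frac{4(r^2+\delta^2)}{\sigma}<\frac{\sigma}{50}.$$

*Proof.* The second inequality holds because $4(1/256+1/1600)<1/50$. Choose $\beta$ with $4(r^2+\delta^2)/\sigma<\beta\le\sigma/50$, and take $Z_1=Z^\beta$ and $Y=Z_1-Z$. By (A.4) and (B.1),
$$-(\beta+\delta/15)Z^*\preceq Y\preceq rZ^*.$$
Therefore $YU^*Y\preceq\zeta Z^*$, where $\zeta=r^2+2\beta^2+\delta^2/100$. We also have
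$$Z_1^{-1}\preceq\frac{U^*}{1-\beta},\qquad M^TZ^*M\preceq\frac{M^TZM}{1-r}\preceq\frac{\omega W^*}{1-r}.$$
Now (B.2) with $z_1=1-\beta$, together with (A.1) and (A.4), yields
$$\Phi_{K^+}(Z_1)-Z_1\succeq\Big(\beta\sigma-\frac{2\omega}{(1-\beta)(1-r)}\,\zeta-\frac{2\omega^2}{1-\beta}\,\delta^2\Big)W^*.$$
Both fractions are below $2.2$, and
$$2.2(\zeta+\delta^2)\le2.23(r^2+\delta^2)+4.4\beta^2\le0.65\,\beta\sigma.$$
Thus $\Phi_{K^+}(Z_1)\succ Z_1$. By Lemma 4, $K^+\in\mathcal W$ and $Z_{K^+}\succeq(1-\beta)Z^*$. Let $\beta$ decrease to its lower limit. ∎

**Proof of Theorem 1.** Put $r_i=1-1/\lambda_i$, and assume inductively that $K_i\in\mathcal W$. By (9), either Lemma 6 with $z=1/\lambda_i$ or Lemma 7 applies. Hence $K_{i+1}\in\mathcal W$, and
$$\begin{aligned}\lambda_{i+1}&\le\lambda_i/(1+\sigma/32)&&\text{if }r_i>\sigma/16,\\ r_{i+1}&\le4(r_i^2+\delta_i^2)/\sigma<\sigma/16&&\text{if }r_i\le\sigma/16.\end{aligned} \tag{B.3}$$
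The region $r_i\le\sigma/16$ is therefore invariant, and $\lambda_i\le16/15$ there. Statement 1 follows by induction.

In the first case of (B.3), $\lambda_{i+1}-1\le(\lambda_i-1)/(1+\sigma/32)$. In the second case, $r_{i+1}\le\max\{r_i/2,\,8\delta^2/\sigma\}$. Since $\lambda-1=r/(1-r)$, this gives
$$\lambda_{i+1}-1\le\max\{(\lambda_i-1)/2,\ 9\delta^2/\sigma\}.$$
Iterating proves (10).

Because $\ln(1+\sigma/32)\ge\sigma/33$, (B.3) forces $r_{i_0}\le\sigma/16$. Let $v_k=8r_{i_0+k}/\sigma$ and $\bar v=64\delta^2/\sigma^2<1$. Then $v_0\le1/2$ and
$$v_{k+1}\le\tfrac12(v_k^2+\bar v)\le\max\{v_k^2,\bar v\}.$$
Hence $v_k\le\max\{2^{-2^k},\bar v\}$. Together with $\lambda_{i_0+k}-1\le\frac{16}{15}r_{i_0+k}$, this proves (11). ∎

**Proof of Corollary 1.** We have $Z^*-Z_{K_1}=W^*(P_1-P^*)P_1^{-1}$ and $\|P_1^{-1}\|\le\|W^*\|$. Thus
$$\lambda_1-1=\lambda_1\big\|(U^*)^{1/2}(Z^*-Z_{K_1})(U^*)^{1/2}\big\|\le\bar\lambda\|U^*\|\|W^*\|^2\|P_1-P^*\|.$$
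Combine this with (7) and (10). ∎

## Appendix C: Proof of Theorem 2

We show that the disturbed inner loop meets (5) uniformly on $\mathcal C(\bar\lambda,\mu)$. The outer index is dropped, and the subscript $K$ is omitted from $\mathcal R$, $\mathcal L$ and $\mathcal S$.

**Lemma 8.** Let $K\in\mathcal C(\bar\lambda,\mu)$ and $\eta^2\le\mu^2/8$. Then every $A_K+DL_j$ generated by (3) is stable, and
$$0\preceq P_K-P_j\preceq\bar\lambda\Big(\frac{e^{-\mu(j-1)/2}}\mu+\frac{8\eta^2}{\mu^2}\Big)P_K .$$

*Proof.* Take $\bar P$ as in (12). By Lemma 4 and the argument for (7), $P^*\preceq P_K\preceq\bar P\preceq\bar\lambda P^*$. By (2), every $L$ satisfies
$$\mathcal S_L(\bar P)\preceq(1-\mu)\bar P,\qquad\mathcal S_L(P_K)\preceq P_K. \tag{C.1}$$
The second inequality shows that $P_j\preceq P_K$ whenever $A_K+DL_j$ is stable.

We prove by induction that $A_K+DL_j$ is stable and $P_j\succeq-\bar P$. This holds for $j=1$, where $P_1\succeq0$. Assume it for $j$. Then $\gamma^2I-D^TP_jD\preceq2\gamma^2I$. With $\mathcal S=\mathcal S_{L_{j+1}}$, (2) gives
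$$\mathcal S(P_j)\succeq\mathcal R(P_j)-2\eta^2\bar P,\qquad\mathcal R(P_j)\succeq P_j. \tag{C.2}$$
For $A'=A_K+DL_{j+1}$, (C.1) and (C.2) imply
$$A'^T(\bar P-P_j)A'=\mathcal S(\bar P)-\mathcal S(P_j)\preceq(\bar P-P_j)-(\mu-2\eta^2)\bar P.$$
Since $\bar P-P_j\succeq0$ and $2\eta^2<\mu$, the matrix $A'$ is stable.

Let $a=4\eta^2/\mu\le\mu/2$ and $P^a=(1+a)P_j-a\bar P$. The map $\mathcal S$ is affine and $a\mu\ge2(1+a)\eta^2$, so
$$\mathcal S(P^a)\succeq(1+a)\mathcal R(P_j)-a\bar P\succeq P^a.$$
The iterates of $\mathcal S$ starting from $P^a$ therefore increase to $P_{j+1}$. It follows that
$$\bar P-P_{j+1}\preceq(1+a)\big(\bar P-\mathcal R(P_j)\big). \tag{C.3}$$
Now $\mathcal R(P_j)\succeq\mathcal S_0(P_j)\succeq-A_K^T\bar PA_K\succeq-(1-\mu)\bar P$. Thus (C.3) gives $\bar P-P_{j+1}\preceq(1+\mu/2)(2-\mu)\bar P\preceq2\bar P$, which closes the induction.

For the rate, put $\Pi=\bar P-P_K$, $L_*=\mathcal L(P_K)$ and $A_*=A_K+DL_*$. By (C.1), $A_*^T\Pi A_*\preceq\Pi-\mu\bar P$. Hence $\Pi\succeq\mu\bar P$ and $A_*^T\Pi A_*\preceq(1-\mu)\Pi$.

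The bound $P_K-P_j\preceq\alpha_j\Pi$ holds for $j=1$ with $\alpha_1=1/\mu$. If it holds for $j$, then
$$\bar P-\mathcal R(P_j)\preceq\bar P-\mathcal S_{L_*}(P_j)=\Pi+A_*^T(P_K-P_j)A_*\preceq\big(1+(1-\mu)\alpha_j\big)\Pi.$$
By (C.3), it holds for $j+1$ with $\alpha_{j+1}=a+(1-\mu/2)\alpha_j$. Therefore $\alpha_j\le\mu^{-1}e^{-\mu(j-1)/2}+2a/\mu$. Finally, $\Pi\preceq\bar\lambda P_K$. ∎

**Proof of Theorem 2.** The hypothesis implies $\xi\le1$, and hence $\eta^2\le\mu^2/8$. Suppose that $K_i\in\mathcal C(\bar\lambda,\mu)$, so that $\lambda_i\le\bar\lambda$. Lemma 8 gives stability of the inner iterates and
$$(1-\xi/2)P_i\preceq\tilde P_i\preceq P_i.$$
Thus $\mathcal R_{K_i}(\tilde P_i)\preceq P_i\preceq(1+\xi)\tilde P_i$, which is (5).

Apply Lemma 6 with $z=1/\bar\lambda$, and set $\bar P=(Z_1+N)^{-1}$. Then $\mathcal U(\bar P)\preceq\bar\lambda U^*$, and $\bar P^{-1}\preceq W^*$ by Lemma 4. Hence
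$$\mathcal R_{K_{i+1}}(\bar P)\preceq\Big(1+\frac{\sigma^2}{500\bar\lambda}\Big)^{-1}\bar P\preceq(1-\mu)\bar P.$$
So $K_{i+1}\in\mathcal C(\bar\lambda,\mu)$. By induction, (5) and (9) hold at every step, and Theorem 1 applies. ∎

## Appendix D: Proof of Theorem 3

In all examples $\gamma=1$, and $C,E$ are chosen to realize the stated weights with $C^TE=0$.

**Proof of statement 1.** Let $\epsilon=10\sigma\le1/25$, $\varrho=1-5\epsilon$ and $\theta=(\bar\lambda-5)/8$. With subscripts denoting coordinates, consider
$$x_1^+=x_2+w,\qquad x_2^+=x_1+u_1,\qquad x_3^+=u_1,$$
$$Q=\operatorname{diag}(\epsilon,\epsilon,\varrho/2),\qquad R=\operatorname{diag}(\varrho/2,1).$$
The input $u_2$ enters only the cost. For $t\in[0,1)$, let $K_{t,\theta}$ be the gain defined by
$$u_1=-(1-t)x_1,\qquad u_2=-\sqrt\theta\,(x_2+x_3).$$
Its closed-loop eigenvalues are $0$ and $\pm\sqrt t$, and $\|\mathcal T(K_{t,\theta})\|^2_{\mathcal H_\infty}=c/(1-t)^2$, where
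$$c=\epsilon+\epsilon t^2+\varrho(1-t)^2+\theta(1-2t)^2.$$
A direct calculation gives
$$(1-t)^2-c=(1-2t)\big[2\epsilon(2-t)-\theta(1-2t)\big].$$
Hence $K_{t,0}\in\mathcal W$ exactly when $t<1/2$. Also, $K_{t,\theta}\in\mathcal W$ when $t<1/2$ is close to $1/2$.

Conjugation by $\operatorname{diag}(-1,1,1)$ fixes $Q_K$ and $N$ and changes the sign of $A_K$. By uniqueness, $P_K$ is block diagonal for admissible $K=K_{t,\theta}$. Let $p$ be its $(1,1)$ entry and put $v=p/(1-p)$. The Riccati equation becomes
$$U_K=v\oplus\left(\begin{bmatrix}\epsilon+v&0\\0&\varrho/2\end{bmatrix}+\theta\begin{bmatrix}1&1\\1&1\end{bmatrix}\right),\qquad p=c+t^2v, \tag{D.1}$$
and $P_K$ has the same lower block as $U_K$. Thus $p^2-(1+c-t^2)p+c=0$. As $t\uparrow1/2$, we get $c\to1/4$, $p\to1/2$ and $v\to1$.

By (D.1), the exact update of $K_{t,\theta}$ is $K_{t',0}$, where
$$t'=\frac{\varrho+2\theta}{\varrho+\epsilon+v+4\theta},\qquad\lim_{t\uparrow1/2}\Big(\frac12-t'\Big)=\frac{3\epsilon}{2-4\epsilon+4\theta}. \tag{D.2}$$

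The exact iteration preserves the family $K_{t,0}$, and it converges to $K^*$ by Theorem 1. Hence $K^*=K_{t^*,0}$ for some $t^*\in[0,1/2)$. The corresponding entry $p^*$ satisfies $p^*\ge\varrho/4\ge1/5$ by (D.1), and $p^*\le1/2$ because $P^*\preceq P_K$. It follows that $P^*$ and $H^*$ are diagonal, with
$$P^*\succeq I/5,\qquad U^*\succeq I/4,\qquad H^*_{11}\le2.$$

To verify the slack, take $Z^\circ=\operatorname{diag}\big(\epsilon,\ \epsilon/4,\ (\varrho/2+\epsilon)^{-1}\big)$. Then
$$F_{K_{0,0}}(Z^\circ)=\operatorname{diag}(1-3\epsilon,\ \epsilon+1/\epsilon,\ \varrho/2).$$
Consequently,
$$\Phi(Z^\circ)-Z^\circ\succeq\operatorname{diag}(2\epsilon,\epsilon/2,4\epsilon)\succeq\frac{\epsilon}{10}W^*=\sigma W^*.$$

Now let $K_1=K_{t,\theta}$ with $t<1/2$ close to $1/2$. By (D.1), $\lambda_1\le4\|U_{K_1}\|\le5+8\theta=\bar\lambda$. The disturbance $\Delta K_2=K_{1/2,0}-K_{t',0}$ gives $K_2=K_{1/2,0}\notin\mathcal W$. Since $2-4\epsilon+4\theta\ge0.368\,\bar\lambda$, (D.2) shows that, for $t$ close enough to $1/2$,
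$$\|\Delta K_2\|_*\le\sqrt{10}\,\Big(\frac12-t'\Big)\le\frac{26\epsilon}{\bar\lambda}=\frac{260\sigma}{\bar\lambda}.\qquad∎$$

**Proof of statement 2.** Let $\epsilon=8\sigma\le1/3$, and take the scalar system
$$A=\sqrt{(1-\epsilon)(1-2\epsilon)},\qquad B=D=1,\qquad Q=\epsilon,\qquad R=\frac1{1-2\epsilon}.$$
Then $Q+RA^2=1$ and
$$\Phi(Z)-Z=\frac{\epsilon Z(1-Z)}{1-2\epsilon+\epsilon Z}.$$
Hence $Z^*=1$, $P^*=1/2$ and $1-\Phi'(1)=\epsilon/(1-\epsilon)$. The choice $Z^\circ=1/2$ shows that $\sigma$ is a slack.

(a) Let $K_2=K^*+\Delta$ and $e=\|\Delta\|_*$. By (A.3), $F_{K_2}(1)=(1+e^2)/2$, so $\Phi_{K_2}(1)=1-2e^2/(1+e^2)$. The functions $\Phi_{K^*}\le\Phi$ touch at $1$, so they have the same derivative there. Applying the mean value theorem to $Z_{K_2}=\Phi_{K_2}(Z_{K_2})$, and using continuity of $Z_K$, we get as $e\to0$
$$\lambda_2-1\ge1-Z_{K_2}=(1+o(1))\frac{2(1-\epsilon)}{\epsilon}e^2\ge(1+o(1))\frac{e^2}{6\sigma}.$$

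(b) Put $\nu=RA=\sqrt{(1-\epsilon)/(1-2\epsilon)}>1$, and write $K=A-t$ with $|t|<1$. Then
$$\|\mathcal T(K)\|_{\mathcal H_\infty}^2=\frac{1-2\nu t+Rt^2}{(1-|t|)^2}.$$
So $K$ is inadmissible for $t\le0$ and admissible for small $t>0$. For admissible $K$, the Riccati equation is
$$\frac{Z_K}{1+Z_K}+\frac{t^2}{Z_K}=2\nu t-Rt^2. \tag{D.3}$$
Together with $t^2/Z_K<P_K<1$, this shows that $Z_K\to0$ if and only if $t\to0$. Dividing (D.3) by $t$ gives
$$\limsup_{t\downarrow0}Z_K/t\le\nu+\sqrt{\nu^2-1}.$$
The exact update is $K'=A-t'$, where
$$t'=\frac{AZ_K}{Z_K+1-2\epsilon}\le\nu Z_K.$$
In particular, $t'\to0$ as $t\downarrow0$, and
$$\limsup_{t\downarrow0}\frac{Z_{K'}}{Z_K}\le\nu\big(\nu+\sqrt{\nu^2-1}\big)=1+\frac{\epsilon+\sqrt{\epsilon(1-\epsilon)}}{1-2\epsilon}\le1+6\sqrt\epsilon<1+17\sqrt\sigma.$$
Since $\lambda(K)=1/Z_K$, the claim follows. ∎

**Proof of statement 3.** Append to the scalar system a decoupled state $x_2^+=u_2$ with unit weights. Then $P^*=\operatorname{diag}(1/2,1)$. Using the optimal gain in the first block and $u_2=-kx_2$, $|k|<1$, gives the cost gap $2k^2/(1-k^2)$. This takes every value in $[0,\infty)$.

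Take $K_1=\operatorname{diag}(A-t,0)$, where $A$ is the scalar coefficient above and $t>0$ is small. The first block has cost $1/(1+Z_K)<1$, so $K_1\in\mathcal G_{1/2}$. Its exact update is $\operatorname{diag}(A-t',0)$, and $t'\to0$ as $t\downarrow0$.

A disturbance of Frobenius norm $t'$ moves this update to $\operatorname{diag}(A,0)\notin\mathcal W$, which proves (a). Without disturbances, $\operatorname{Tr}(P_1-P^*)$ and $\operatorname{Tr}(P_2-P^*)$ both tend to $1/2$ as $t\downarrow0$. Their ratio never exceeds $1$, because an exact update does not increase the cost [1, Lemma 5]. This proves (b). ∎
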